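# Entropy and the Stability of Genetic Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Vose–Liepins stability theorem for recombination on binary strings, without selection. To each offspring we attach a sibling, the exclusive-or of that offspring with both parents. This makes recombination reversible on pairs, and the inequality $\log t\le t-1$ then shows that entropy cannot decrease. When the mixing matrix is positive, the uniform population is the only fixed point, is asymptotically stable, and attracts every population. The proof uses no differentials, eigenvalues, or Walsh functions, and it dispenses with both the eigenvalue hypothesis and the triangularity hypothesis of the original theorem.

## 1. Introduction

A genetic algorithm alternates selection with recombination. In the infinite population model of Vose and Liepins [9], a population is a probability vector, and recombination is a quadratic operator $\mathcal M$ determined by a mixing matrix $M$. Their account of punctuated equilibria depends on the tendency of $\mathcal M$ to disperse a population. The main result supporting it [9, Theorem 5] says that if $M$ is positive, and the second largest eigenvalue of an associated matrix $M_*$ is below $1/2$, then each fixed point of $\mathcal M$ is asymptotically stable.

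The original proof computes the differential of $\mathcal M$, triangulates it with the Walsh matrix, removes the leading eigenvalue by Perron–Frobenius theory, and appeals to Lyapunov's linearization criterion. Koehler [4] proved the accompanying conjecture on the eigenvalues for one-point crossover with mutation. Vose and Wright [10, 11] expressed crossover and mutation in the Walsh basis, obtaining the spectrum of the differential, a triangular form for $\mathcal M$, and its fixed points. The shortest earlier route we know to the general theorem follows their method: transform $\mathcal M$, read the spectrum from the triangular form, and apply the linearization criterion.

We work instead with entropy, which has a long history in this subject. Akin [1] and Lyubich [5] used it to prove convergence under crossover (see the survey [6]), and Toussaint [8] showed that it does not decrease under the usual crossover and mutation operators. Closest to our argument is the analogue of Boltzmann's $H$-theorem proved by Rabinovich, Sinclair, and Wigderson [7] for quadratic systems in which pairs of parents pass reversibly to pairs of offspring; see also Caputo and Sinclair [2]. These arguments start from crossover masks or from a reversible rule on pairs. The theorem of [9] supplies neither, since it concerns an abstract matrix describing a single offspring.

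Our contribution is the observation, which we have not found in the literature, that every such matrix determines a reversible rule on pairs (Lemma 1). The entropy inequality (Lemma 2) is then an instance of the $H$-theorem of [7], and we include its short proof. Positivity is exploited by splitting off a uniform part, a device due to Doeblin [3].

Section 2 fixes notation and states the theorem of [9]. Sections 3 and 4 contain the whole proof, and section 5 applies it to crossover with mutation. The appendix, on which the proof does not depend, examines the two discarded hypotheses. We assume only elementary probability and the convexity of $t\log t$.

## 2. Preliminary considerations

Let $\Omega$ be the group of binary strings of length $\ell\ge 1$ under exclusive-or $\oplus$, and let $N=2^\ell$. Indices range over $\Omega$. Let $\Lambda$ be the set of probability vectors in $\mathcal R^N$, and let $u=\langle 1/N,\dots,1/N\rangle$.

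**Definition 1.** *A* recombination matrix *is a nonnegative symmetric matrix $M=(m_{i,j})$ such that the numbers*

$$r_{i,j}(k)=m_{i\oplus k,\,j\oplus k}$$

*satisfy $\sum_k r_{i,j}(k)=1$ for all $i,j$. Its operator $\mathcal M:\Lambda\to\Lambda$ is given by*

$$\mathcal M(x)_k=\sum_{i,j}x_i\,x_j\,r_{i,j}(k)$$

We interpret $r_{i,j}(k)$ as the probability that parents $i$ and $j$ have offspring $k$. The *mixing matrices* of [9, Definition 1] are the recombination matrices for which $WM_*W$ is lower triangular. Here $W$ is the Walsh matrix, and the *twist* $M_*$ has $i,j$th entry $m_{i\oplus j,i}$.

A fixed point is *stable* if each of its neighborhoods contains the trajectories of all points in some smaller neighborhood. It is *asymptotically stable* if, in addition, all trajectories starting near it converge to it. In [9] populations are also normalized to lie on the unit sphere. Since $\mathcal M$ is homogeneous, the homeomorphism $x\mapsto x/\|x\|$ carries the dynamics on $\Lambda$ to the normalized dynamics on the nonnegative part of the sphere. Fixed points and their stability therefore correspond in the two settings.

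The result to be proved is the following.

**Theorem 1 (Vose and Liepins).** *Let $M$ be a positive mixing matrix. If the second largest eigenvalue of $M_*$ is less than $1/2$, then every fixed point of $\mathcal M$ is asymptotically stable.*

For $x\in\Lambda$ define

$$D(x)=\sum_i x_i\log(Nx_i)$$

where $0\log 0=0$. This is $\log N$ minus the entropy of $x$. Because $t\log t$ is continuous and strictly convex on $[0,\infty)$, the function $D$ is continuous, convex, and nonnegative, and it vanishes exactly at $u$.

## 3. Siblings

Let $M$ be any recombination matrix. Given parents $i,j$ and an offspring $k$, define the *sibling* of $k$ to be

$$k'=i\oplus j\oplus k$$

**Lemma 1.** *For all $i,j,k$,*

$$r_{i,j}(k')=r_{i,j}(k)=r_{k,k'}(i)$$

**Proof.** Since $i\oplus k'=j\oplus k$ and $j\oplus k'=i\oplus k$, the three quantities are $m_{j\oplus k,\,i\oplus k}$, $m_{i\oplus k,\,j\oplus k}$, and $m_{i\oplus k,\,j\oplus k}$. They agree because $M$ is symmetric. ∎

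Thus an offspring and its sibling are equally likely, and the pair $(k,k')$ produces $(i,j)$ as often as $(i,j)$ produces $(k,k')$.

**Lemma 2.** *For all $x\in\Lambda$, $D(\mathcal M(x))\le D(x)$.*

**Proof.** Let $y=\mathcal M(x)$, choose $(i,j,k)$ with probability $x_i\,x_j\,r_{i,j}(k)$, and let $\mathcal E$ denote expectation. Then $i$ and $j$ each have distribution $x$, and $k$ has distribution $y$. By the first equality of Lemma 1, $k'$ also has distribution $y$. In particular, $x_i,x_j,y_k,y_{k'}$ are positive with probability one. Using $\log t\le t-1$,

$$\begin{aligned}
2D(y)-2D(x)&=\mathcal E\,\log\frac{y_k\,y_{k'}}{x_i\,x_j}\\
&\le\sum_{i,j,k}y_k\,y_{k'}\,r_{i,j}(k)-1\\
&=\sum_{k,k'}y_k\,y_{k'}\sum_i r_{k,k'}(i)-1\;=\;0
\end{aligned}$$

The last line uses the second equality of Lemma 1, together with the fact that $(i,j,k)\mapsto(i,k',k)$ is a bijection of $\Omega^3$. ∎

## 4. Stability

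**Theorem 2.** *Let $M$ be a positive recombination matrix, and choose $0<\varepsilon<1$ so that $m_{i,j}\ge\varepsilon/N$ for all $i,j$. Then for all $x\in\Lambda$,*

$$D(\mathcal M(x))\le(1-\varepsilon)\,D(x)$$

*Moreover, $u$ is the only fixed point of $\mathcal M$ in $\Lambda$, it is asymptotically stable, and every trajectory in $\Lambda$ converges to it.*

**Proof.** The numbers $(m_{i,j}-\varepsilon/N)/(1-\varepsilon)$ are the entries of a recombination matrix, whose operator $\mathcal M_0$ satisfies

$$\mathcal M(x)=\varepsilon u+(1-\varepsilon)\,\mathcal M_0(x)$$

Convexity and Lemma 2 give

$$D(\mathcal M(x))\le(1-\varepsilon)\,D(\mathcal M_0(x))\le(1-\varepsilon)\,D(x)$$

Taking $x=u$ shows that $u$ is fixed. By compactness, any neighborhood of $u$ in $\Lambda$ contains a set $\{x:D(x)<c\}$ with $c>0$. This set is itself a neighborhood of $u$, and by the inequality every trajectory enters it and none leaves it. Hence $u$ is stable and every trajectory converges to $u$, so there is no other fixed point. ∎

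Every mixing matrix is a recombination matrix, so Theorem 2 contains Theorem 1.

## 5. Crossover with mutation

We check directly that the usual operators are covered. Let $\otimes$ denote logical-and, and let $\bar b$ be the complement of the string $b$. Put the parents in random order, call them $i$ and $j$, and form the offspring

$$k=(i\otimes b)\oplus(j\otimes\bar b)\oplus z$$

The mask $b$ has an arbitrary fixed distribution, and the bits of $z$ are independently equal to 1 with probability $\mu$. The ordering, $b$, and $z$ are independent of each other and of the parents. This includes one-point, $n$-point, and uniform crossover at any crossover rate. The sibling $k'$ is here the other product of the same crossover, with the same bits mutated.

Let $m_{i,j}$ be the probability that parents $i$ and $j$ have offspring $0$. The random ordering makes $M$ symmetric. Translating both parents by a string translates the offspring by that string, so the probability of offspring $k$ is $m_{i\oplus k,\,j\oplus k}$. These probabilities sum to 1, and hence $M$ is a recombination matrix. Whatever crossover produces, mutation turns it into $0$ with probability at least $\min(\mu,1-\mu)^\ell$. Theorem 2 therefore gives:

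**Corollary 1.** *For any mask distribution and any mutation rate $0<\mu<1$, the uniform population is asymptotically stable under $\mathcal M$ and attracts all of $\Lambda$. If $0<\mu<1/2$, then for all $x\in\Lambda$ and $t\ge0$,*

$$D(\mathcal M^t(x))\le\bigl(1-(2\mu)^\ell\bigr)^t\log N$$

For one-point crossover with $0<\mu<1/2$, global attraction was inferred in [9, section 5] from two conjectures. It is now also available from the Walsh analysis of [10, 11]. The derivation above needs no formula for $M$ or its spectrum.

## 6. Summary and future research

The Vose–Liepins stability theorem follows from an identity between entries of $M$, the inequality $\log t\le t-1$, and convexity. For a positive recombination matrix the same argument identifies the fixed point and shows that its basin is all of $\Lambda$.

The rate in Theorem 2 is crude for long strings, and the Walsh transform remains the appropriate tool for exact spectra and rates. Our argument also says nothing about recombination composed with selection. Finally, Lemma 1 uses the fact that each element of $\Omega$ is its own inverse. It would be interesting to know which translation-invariant operators over larger alphabets satisfy Lemma 2.

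## Appendix

We first show that the eigenvalue hypothesis of Theorem 1 follows from its other hypotheses.

**Theorem 3.** *If $M$ is a positive mixing matrix, then $M_*$ has the simple eigenvalue 1, and its other eigenvalues lie in the interval $(-1/2,1/2)$.*

**Proof.** The Walsh matrix is symmetric, $W^2=NI$, and its rows $w_k$ are the characters of $\Omega$, with $w_0=1$. By triangularity, the eigenvalues of $M_*$ are the diagonal entries of $N^{-1}WM_*W$, namely

$$\lambda_k=\frac1N\sum_{i,j}w_k(i)\,m_{i\oplus j,i}\,w_k(j)=\frac1N\sum_{a,b}w_k(a)\,m_{a,b}$$

Definition 1 gives $\sum_a m_{a,a\oplus d}=1$ for every $d$. Grouping terms according to $d=a\oplus b$, we obtain

$$\sum_{a,b}m_{a,b}\,w_k(a)\,w_k(b)=\sum_d w_k(d)$$

which is $N$ for $k=0$ and zero otherwise. Hence $\lambda_0=1$. For $k\ne0$ the character $w_k$ takes both values $\pm1$, so positivity and symmetry give

$$0<\frac1N\sum_{a,b}m_{a,b}\,(1\pm w_k(a))(1\pm w_k(b))=1\pm2\lambda_k$$

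for either choice of sign. ∎

Dropping triangularity, on the other hand, admits new operators. Take $\ell=2$ and $0<\varepsilon<1/2$. Let equal parents be cloned, and let distinct parents produce either of the two remaining strings with probability $1/2$. Then, with probability $\varepsilon$, replace the offspring by a uniformly random string. This rule is symmetric in the parents and commutes with translation, so it defines a positive recombination matrix.

Column $j$ of $M_*$ is the offspring distribution of parents $j$ and $0$. It follows that $\langle3,-1,-1,-1\rangle^T$ is an eigenvector of $M_*$ with eigenvalue $1-\varepsilon$, which lies strictly between $1/2$ and $1$. The eigenvalue hypothesis of Theorem 1 thus fails, and by Theorem 3 so does triangularity. Theorem 2 still applies.
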